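# Polylogarithmic Regret at Almost Every Parameter in POMDPs with Arbitrary Transition Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study undiscounted reinforcement learning from a single trajectory in finite partially observable MDPs with observed rewards. For any countable collection of analytic families of such POMDPs, we show that one policy has expected regret $O(\log^5 T)$ at Lebesgue-almost every parameter. The transition graph is arbitrary, and there is no mixing, observability or gap assumption. Regret is measured against the optimal average reward of history-dependent policies if the POMDP is communicating, and against that of its worst closed class otherwise. The proof rests on a renewal theorem for optimal behaviour, which holds in every communicating POMDP with observed rewards. The constant in the bound depends on the POMDP, and computation is not addressed. The exceptional null set cannot be removed.

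## 1 Introduction

### 1.1 Preliminaries

**Definition 1.** *A* POMDP *$M$ with finite sets $S$ of hidden states, $A$ of actions and $O$ of observations assigns to each* letter *$c=(a,o)$ (i) a matrix $M_c$, where $M_c(s,s')$ is the probability that action $a$ in state $s$ yields observation $o$ and next state $s'$, and (ii) a reward $r(c)\in[0,1]$.*

Thus rewards are observed. A random reward with finitely many values and unknown law is made part of the observation. A *policy* chooses actions, possibly at random, from the letters seen so far. Learning algorithms are policies in this sense.

For a word $u$ of letters, let $|u|$ be its length, $r(u)$ its total reward and $M_u$ the product of its matrices. A *belief* is a probability vector on $S$, and $\delta_s$ is the point mass at $s$. For a row vector $b$ we write
$$b[u]:=bM_u\mathbf 1,\qquad b\cdot u:=bM_u/b[u].$$
Started from a belief $b$, a policy $\pi$ produces $u$ with probability $\pi(u)b[u]$, where $\pi(u)$ is the product of its action probabilities. The posterior belief is then $b\cdot u$.

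The *transition graph* has an edge $s\to s'$ if some $M_c(s,s')$ is positive. A *closed class* is a strongly connected component that no edge leaves, and $M$ is *communicating* if $S$ is such a class. Let $V_n(s)$ be the largest expected reward in $n$ steps from $s$. For closed classes $B$ we set
$$\rho(B):=\lim_{n\to\infty}\frac1n\max_{s\in B}V_n(s),\qquad \rho^*:=\min_B\rho(B).$$
The limit exists by subadditivity. The *regret* of a policy that obtains rewards $r_t$ is
$$\mathrm{Reg}_T:=T\rho^*-\mathbb E\sum_{t<T}r_t .$$

In a communicating POMDP, $\rho^*$ bounds the average reward of every policy, even one that knows $M$ and the initial state. More precisely, cutting time into long blocks shows that for each $\epsilon>0$, all policies and all integrable stopping times $\tau$,
$$\mathbb E\sum_{t<\tau}(r_t-\rho^*)\le\epsilon\,\mathbb E\tau+C_\epsilon. \tag{1}$$
In other POMDPs a learner may get trapped, and $\rho^*$ is the analogue of the benchmark proposed for multichain MDPs in [1, 2].

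An *analytic family* is a map $\theta\mapsto M^\theta$ on an open set $\Theta\subseteq\mathbb R^d$, with fixed $S,A,O,r$ and real-analytic matrix entries. We allow $d=0$, in which case "almost every" refers to the only member.

### 1.2 Discussion

Auer and Ortner [1] proved logarithmic regret for MDPs in which every policy reaches every state, and asked what remains true without this assumption. For communicating MDPs the answer was given in [3], and the optimal constant is now known [4]. These results use the fact that there are finitely many deterministic stationary policies, so that suboptimal ones lose a fixed amount per step. With hidden states there is in general no such gap.

For POMDPs, Even-Dar, Kakade and Mansour [5] showed convergence to the optimal average reward under a connectivity assumption. Regret of order $T^{2/3}$ [6] and $\sqrt T$ [7, 8], up to logarithms, is known for observation matrices of full rank and strictly positive transition probabilities. Logarithmic regret is known for finitely many candidate models whose predictions differ at every step [9]. For restless Markov bandits there are $\sqrt T$ bounds [10], and logarithmic bounds under conditions on the optimal policy [11].

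Positive transition probabilities play the role of the assumption in [1]. They make every policy forget the past at a geometric rate. This excludes mazes, deterministic moves, hidden variables that persist until the learner changes them, and traps.

Our main result, Theorem 3, covers all of these. It gives regret $O(\log^5T)$ with respect to $\rho^*$ at almost every parameter of any analytic family. In particular, one policy achieves this for every number of hidden states, every transition graph and almost every choice of probabilities on that graph. The policy is defined non-constructively, and we do not bound the constant. Theorem 4 shows that some parameters must be excluded.

Three difficulties have to be overcome.

- Beliefs need not forget the past. We show that *some* optimal behaviour keeps returning, with exponential tails, to a word that makes them forget.
- Optimal play need not identify the parameter. This is what forces regret $\sqrt T$ in linear-quadratic control [12]. We confine the learner to a class of behaviours that contains an optimal one, and in which every behaviour reveals everything relevant to the class.
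- Without a gap, every estimation error may be costly. We show that the cost is nearly quadratic on average over the parameter.

Several tools are borrowed. Our scrambling words are a version of Kaijser's subrectangular matrices [13]. Chatterjee, Saona and Ziliotto [14] use stationary belief processes and supports to obtain $\epsilon$-optimal finite-memory policies. Theirs is the closest precursor of Theorem 1, which attains $\rho^*$ exactly. The potential in that proof is a subaction in the sense of ergodic optimization [15]. Lemma 3 follows standard filter stability arguments [16], Lemma 5 is a pumping argument for weighted automata [17], and Proposition 1 is modelled on Marchaud's inequality [18]. Section 4 uses random play as an approximate reset [5], together with the selection principle of Cover [19] and of Dembo and Peres [20].

Sections 2 and 3 treat communicating POMDPs when a finite piece of advice is available. Section 4 removes both restrictions.

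## 2 The RENEW Algorithm

Until Section 4 we consider one *regular* family: $\Theta$ is a ball, each matrix entry is positive throughout $\Theta$ or zero throughout $\Theta$, and $M^\theta$ is communicating. For $R\subseteq S$, let $R\cdot u$ be the set of states that can be reached from $R$ while $u$ is produced. It does not depend on $\theta$.

**Definition 2.** *A* marked word *is a pair $(R,u)$ with $R\cdot u\ne\emptyset$. It is* scrambling *if $\{s\}\cdot u$ is empty or equal to $R\cdot u$ for each $s\in R$.*

*Given a scrambling $(R,w)$ with $w$ nonempty, put $S_*:=R\cdot w$. A* return word *is a word $y'w$ with $S_*\cdot y'=R$ that has no proper prefix of this form. An* option *is a policy that is executed until its letters form a return word.*

A marked word that extends a scrambling one to the right is scrambling. If an option starts with the hidden state in $S_*$, it also ends there.

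Let $\phi_\theta(u)$ be the column vector obtained by stacking $M^\theta_u\mathbf 1,\partial_1M^\theta_u\mathbf 1,\dots,\partial_dM^\theta_u\mathbf 1$. Consider the span of the vectors $\phi_\theta(u')$ for the prefixes $u'$ of $u$, including the empty one. Let $\operatorname{rank}(u)$ be its largest dimension over $\theta\in\Theta$.

**Definition 3.** *A* blueprint *consists of the following data.*

1. *A scrambling $(R,w_1)$ with $w_1$ nonempty, and a marked extension $(R,w)$ with $w=w_1w_2$. We let $Y$ be the set of return words $y$ for $(R,w)$ with $\operatorname{rank}(w_2y)=\operatorname{rank}(w_2)$.*
2. *A word $y_0\in Y$.*
3. *A rational point $\theta_0\in\Theta$ and a coordinate subspace $E\subseteq\mathbb R^d$.*
4. *Positive rationals $\gamma,\kappa,\varepsilon,K,K'$.*

There are countably many blueprints. Given one, we call a word *admissible* if it is a prefix of a concatenation of words from $Y$. Let $\mathcal O$ be the set of options that in $M^{\theta_0}$, from each $s\in S_*$, almost surely produce a word $y\in Y$ and satisfy $\mathbb P\{|y|>n\}\le Ke^{-2\gamma n}$ for all $n$. We fix some $\omega_0\in\mathcal O$. Further, $L_i$ denotes the closed ball of radius $i\varepsilon$ around $\theta_0$ in the affine space $\theta_0+E$.

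For a parameter $z$, let $b^z$ be the belief on $S_*$ with $b^z\cdot y_0=b^z$ in $M^z$, and put $P_z(u):=b^zM^z_u\mathbf 1$. For a belief $b$ on $S_*$ let
$$W_n^z(b):=\max\,\mathbb E\sum_{j=1}^n\big(r(y_j)-g(z)|y_j|\big).$$
The maximum is over all ways of executing $n$ successive options from $\mathcal O$ in $M^z$ from $b$, and $g(z)$ is the number for which $W^z_n$ stays bounded. The policy $\pi(z,n)$ starts with belief $b^z$ and always picks a maximizing option in the Bellman recursion for $W^z_n$.

The algorithm, shown in Figure 1, first tries to bring the hidden state into $S_*$, or into states that behave in the same way. It then plays optimally for randomly perturbed estimates of the parameter.

> **Input:** A blueprint and a horizon $N\ge2$.
>
> **Notation:** $\ell:=\lceil\log_2N\rceil$, $\ n_j:=\lceil K'4^j\ell\rceil$, $\ \varepsilon_j:=2^{-j}\varepsilon$, and $\bar b$ is uniform on $S_*$.
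>
> **Entry.** Repeat the following trial until it succeeds.
>
> 1. Play uniformly random actions for a number of steps drawn uniformly from $\{0,\dots,|S|\}$.
> 2. Run $\ell$ tests. The trial succeeds if all are passed. A test executes $\omega_0$ $\ell$ times, and it is broken off and failed as soon as its word is inadmissible or longer than $K'\ell$. A completed test with word $x$ is passed if $\max_s\delta_s[x]\le e^{2\kappa\ell}\,\bar b[x]$ in $M^{\theta_0}$.
>
> **For** rounds $j=0,1,2,\dots$ **do**
>
> 3. Set $z_0:=\theta_0$. For $j\ge1$, let $\hat\theta_j$ maximize $P_z(x)$ over a smallest $1/N$-net of $L_1$, where $x$ is the word of round $j-1$. Draw $z_j$ uniformly from the ball of radius $\varepsilon_j$ around $\hat\theta_j$ in $\theta_0+E$.
> 4. Execute $\pi(z_j,n_j)$. Should the word of a round become inadmissible, act arbitrarily from then on.

Figure 1: The RENEW algorithm.

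**Remark 1.** *The set $\mathcal O$ is compact in the product topology, and uniform tails make expectations continuous on it. So maximizing options exist and can be chosen measurably in $z$. Lemmas 3 and 4 show that $b^z$ and $g(z)$ exist for the blueprints that we use. Blueprints for which the algorithm is not well defined are discarded.*

## 3 Analysis for Communicating POMDPs

We write $C,c,c'$ for positive constants that may depend on the true parameter and may change from line to line.

### 3.1 A Renewal Theorem

In this subsection $M$ is an arbitrary communicating POMDP.

A *run* is a process $(b_t,R_t,c_t)_{t\ge0}$ of the following kind. A belief $b_0$ and a set $R_0\supseteq\operatorname{supp}b_0$ are drawn at random, and the hidden state $s_0$ is drawn from $b_0$. A policy that may depend on $(b_0,R_0)$ then produces the letters $c_t$, and $b_{t+1}=b_t\cdot c_t$, $R_{t+1}=R_t\cdot c_t$.

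The laws of runs are characterized by the closed relations
$$\operatorname{supp}b_t\subseteq R_t,\qquad R_{t+1}=R_t\cdot c_t,\qquad b_t[c_t]\,b_{t+1}=b_tM_{c_t},$$
together with the requirement that, given the past and the action $a$, observation $o$ has probability $b_t[(a,o)]$. Hence they form a weakly compact convex set that is closed under time shifts.

A *regime* is a stationary run. Limit points of longer and longer time averages of runs are regimes. Every regime has mean reward at most $\rho^*$, and averaging optimal $n$-step runs gives an *optimal* regime, with mean reward $\rho^*$.

A marked word $(R,u)$ *occurs* at time $t$ if $R_t=R$ and the letters from $t$ on spell $u$. In a regime, the probability of this event is the word's *frequency*, and likewise for unmarked words. A regime remains stationary when the hidden states are included, because Bayes' formula expresses the conditional law of $s_t,\dots,s_{t+n}$ through $b_t$ and $c_t,\dots,c_{t+n-1}$.

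**Lemma 1.** *There is an optimal regime $\nu$ with $\operatorname{supp}b_t=R_t$ almost surely, whose set $\mathcal L$ of marked words of positive frequency has these properties.*

1. *$\mathcal L$ contains a scrambling word of positive length.*
2. *Every optimal regime in which only words of $\mathcal L$ occur gives positive frequency to all of them.*

*Proof.* To *prune* a nonempty compact set of regimes along a countable list of words, go through the list. Whenever some remaining regime gives the current word frequency $0$, keep only the regimes that do so. Frequencies are continuous, so a nonempty compact set survives. All its members give positive frequency to the same words of the list.

Prune the optimal regimes along the unmarked words, and let $\mu$ minimize $\mathbb E|R_0|$ among the survivors. In $\mu$, replace $(b_0,R_0)$ by $(\delta_{s_0},\{s_0\})$ and keep the letters. This gives a run with sets $R'_t\subseteq R_t$. The limit points of its time averages have the letter process of $\mu$, so they are survivors too. By minimality, the time averages of $\mathbb E|R_t|-\mathbb E|R'_t|$ tend to $0$. The equality $R'_t=R_t$ persists once it holds, and therefore
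$$\epsilon_n:=\mathbb P\{R'_n\ne R_n\}\to0 .$$
Since $R'_n\subseteq\operatorname{supp}b_n$, stationarity gives $\operatorname{supp}b_t=R_t$ almost surely in $\mu$.

Fix a state $s$. Let $\mathcal E_t$ be the event that $s\in R_0$ and that $\{s\}\cdot c_0\cdots c_{t-1}$ is neither empty nor equal to $R_t$. These events decrease. On $\mathcal E_t$, the hidden state $s_t$ lies in this set with conditional probability at least $\beta_t:=\min_{s'\in R_t}b_t(s')>0$. If it does, and if $\{s_t\}\cdot c_t\cdots c_{t+n-1}=R_{t+n}$, then $\mathcal E_{t+n}$ fails. Hence
$$\mathbb E\big(\beta_t1_{\mathcal E_t}\big)\le\mathbb P(\mathcal E_t)-\mathbb P(\mathcal E_{t+n})+\epsilon_n .$$
Let $t\to\infty$ and then $n\to\infty$. As the law of $\beta_t$ does not depend on $t$, we get $\mathbb P(\mathcal E_t)\to0$. So in $\mu$ every marked word of positive frequency has a scrambling extension of positive frequency.

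Start with a letter $u$ of positive frequency and go through the subsets $R$ of $S$. Whenever $(R,u)$ has positive frequency in $\mu$, extend $u$ so that $(R,u)$ becomes scrambling and keeps positive frequency. For the final word $u$, every marking that occurs in $\mu$ is scrambling.

Now keep the survivors in which only marked words of $\mu$ occur, and prune them along the marked words. Let $\nu$ be a remaining regime. An optimal regime that uses only words of $\mathcal L$ survives all these steps, which gives property 2. By the first pruning, $u$ has positive frequency in $\nu$, which gives property 1.

Finally, the equality $\operatorname{supp}b_t=R_t$ holds after a scrambling word and persists once it holds. So in $\nu$ it defines an invariant event of positive probability that is decided at time $0$. Conditioning on this event, or on its complement if that is not null, gives a regime. These regimes must be optimal. We replace $\nu$ by the first, which by property 2 leaves $\mathcal L$ unchanged. $\square$

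Next we show that it is costly to avoid a word of $\mathcal L$.

**Lemma 2.** *For each $(R,w)\in\mathcal L$ there is a finite set $\mathcal F$ of marked words outside $\mathcal L$ such that in every run*
$$\mathbb P\Big\{\text{no word of }\mathcal F\cup\{(R,w)\}\text{ occurs within }n\text{ steps, and }\sum_{t<n}(r_t-\rho^*)\ge-cn\Big\}\le Ce^{-c'n}.$$

*Proof.* By Lemma 1 and compactness, there is a finite $\mathcal F$ such that every optimal regime gives positive frequency to a word of $\mathcal F\cup\{(R,w)\}$. Let $Z_n$ be $\sum_{t<n}(r_t-\rho^*)$ minus the number of occurrences of these words within the first $n$ steps.

If for every $n$ some run had $\mathbb EZ_n\ge-1$, then a limit point of the time averages would be an optimal regime avoiding all these words. So for some $n_*$, all runs have $\mathbb EZ_{n_*}<-1$. Given its past, the remainder of a run is a run. Azuma's inequality for blocks of length $n_*$ now gives the claim with $c=1/(2n_*)$. $\square$

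We will twice use the following observation. Let $f\le\bar f$ be a convex function of the beliefs on $S_*$, and let $0<\eta<1$. Then
$$f(b)\ge\bar f-C\ \text{ for some belief }b\ge\eta\quad\Longrightarrow\quad f(b')\ge\bar f-C/\eta\ \text{ for all }b'. \tag{2}$$
Indeed, $b=\eta b'+(1-\eta)b''$ for a belief $b''$.

**Theorem 1.** *Let $M$ be communicating, and let $(R,w)\in\mathcal L$ be scrambling with $w$ nonempty. There are $\gamma,K>0$, a belief $b$ on $S_*$, and a policy that executes options for $(R,w)$ one after another, such that the following holds.*

1. *From every $s\in S_*$, each of these options almost surely produces a return word $y$ with $(R,wy)\in\mathcal L$, and $\mathbb P\{|y|>n\}\le Ke^{-3\gamma n}$ for all $n$.*
2. *From $b$, we have $\mathbb E\sum_{j=1}^n(r(y_j)-\rho^*|y_j|)\ge-K$ for all $n$.*

*Proof.* Let $m$ bound the lengths of the words in $\mathcal F\cup\{(R,w)\}$. A *window* is a word $q=(R',u)\in\mathcal L$ of length $m$, regarded as a record of the last $m$ steps. Its *end set* is $R'\cdot u$. An action is *allowed* at $q$ if $\nu$ plays it after $q$ with positive probability.

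*Returning to a window.* Consider the graph on the pairs $(q,s)$ with $s$ in the end set of $q$, with an edge for each possible outcome of an allowed action. Since $\operatorname{supp}b_t=R_t$, the regime $\nu$ traverses every edge with positive probability. Thus allowed actions lead from windows to windows and never produce a word of $\mathcal F$.

By stationarity, the edge probabilities form a circulation, so every edge lies on a cycle. Hence after any allowed play that started at $q$, uniformly random allowed actions lead back to $q$ in expected time at most $C$.

*A bounded potential.* For a belief $b$ on the end set of $q$, let
$$h_n(q,b):=\max\,\mathbb E\sum_{t<\tau}(r_t-\rho^*),$$
where the maximum is over policies using allowed actions and over stopping times $\tau\le n$. This function is nonnegative, convex in $b$ and nondecreasing in $n$. Let $\bar h_n$ be its maximum.

Let $\tau_w$ be the first time at which a new occurrence of $(R,w)$ has been completed. By Lemma 2,
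$$\mathbb E\sup_{i\le\tau_w}\sum_{t<i}(r_t-\rho^*)\le1+\sum_i i\,Ce^{-c'i}\le C.$$
As $(R,w)$ is scrambling, the belief at time $\tau_w$ is at least some fixed $\eta>0$ on $S_*$. So $h_n(q,b)\ge\bar h_n-C$ for some window $q$ with end set $S_*$ and some $b\ge\eta$. By (2), $h_n(q,b')\ge\bar h_n-C$ for all $b'$.

Starting at $q$, we can therefore alternate between an optimal policy for $h_n$ and a return to $q$. Each such cycle has expected length at most $n+C$, and its expected sum of $r_t-\rho^*$ is at least $\bar h_n-C$. Applying (1) to many cycles gives $\bar h_n\le C$, uniformly in $n$. Thus $h:=\lim h_n$ is bounded.

*Tails.* For each allowed action, $h(q,b)$ is at least the expectation of $r-\rho^*+h(q',b')$, where $(q',b')$ is the next window and belief. In $\nu$, the process
$$\sum_{t=m}^{n-1}(r_t-\rho^*)+h(q_n,b_n),\qquad n\ge m, \tag{3}$$
is therefore a supermartingale. Its mean is constant, since $\nu$ is stationary and optimal. So it is a martingale with bounded increments.

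By Azuma's inequality, given the past at any time $t\ge m$, the next $n$ terms $r-\rho^*$ sum to less than $-cn$ with probability at most $Ce^{-c'n}$. Together with Lemma 2, this shows that $(R,w)$ fails to occur within these $n$ steps with conditional probability at most $Ce^{-c'n}$.

Condition $\nu$ on a typical past up to time $m$ that ends with $(R,w)$, and let $b:=b_m$. The subsequent letters split into return words $y_j$ with $(R,wy_j)\in\mathcal L$. The conditional action probabilities of $\nu$ define the options. Each option starts from a belief that is at least $\eta$ on $S_*$, so its properties carry over to each $s\in S_*$, at the price of a factor $1/\eta$. This proves the first claim. The second follows from (3) by optional stopping. $\square$

### 3.2 Choice of the Blueprint

We return to the regular family and fix the true parameter $\theta$. Apply Lemma 1 to $M^\theta$ and choose a scrambling $(R,w_1)\in\mathcal L$ with $w_1$ nonempty. Among the words $w_2$ with $(R,w_1w_2)\in\mathcal L$, choose one of maximal rank. Then all return words produced in Theorem 1 belong to $Y$. Let $y_0$ be one of them, take $\gamma,K$ rational, and put $S_1:=R\cdot w_1$.

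The remaining data are chosen in this order: $E$ as in Lemma 6, then $\varepsilon$ small, then $K'$ large and $\kappa$ small, and finally $\theta_0$ very close to $\theta$. Unless stated otherwise, parameters $z,z'$ lie within $5\varepsilon$ of $\theta$.

Passing from $z$ to $z'$ changes $\delta_s[u]$ by a factor of at most $e^{C|z-z'||u|}$. So for small $\varepsilon$ the options of Theorem 1 belong to $\mathcal O$, and every option in $\mathcal O$ satisfies
$$\mathbb P\{|y|>n\}\le Ke^{-\gamma n}\qquad\text{in each }M^z,\text{ from each }s\in S_*. \tag{4}$$

After return words $x=y_1\cdots y_t$, an option $\omega$ produces $y$ with probability $p_z(y\mid x,\omega):=\omega(y)P_z(xy)/P_z(x)$, if the process was started from $b^z$ in $M^z$. We write $\operatorname{sp}$ for the difference between the largest and the smallest entry of a vector.

**Lemma 3.** *There is $\eta\in(0,1)$ such that, with $\lambda:=1-\eta$, the following holds in each $M^z$.*

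1. *The word $w_1$ takes beliefs on $R$ to beliefs that are at least $\eta$ on $S_1$. Return words take beliefs on $S_*$ to beliefs that are at least $\eta$ on $S_*$.*
2. *For positive beliefs on $S_*$, each return word contracts $\operatorname{sp}(\log b-\log b')$ by the factor $\lambda$. The belief $b^z$ exists, is unique, and is analytic on all of $\Theta$.*
3. *There is a weight $\Psi(x,y)\ge|y|$ such that the first and second derivatives of $p_{z'}(y\mid x,\omega)$ in $z'$ are bounded by $\Psi(x,y)\,p_z(y\mid x,\omega)$. Whenever options from $\mathcal O$ are executed in $M^z$ from $b^z$, we have $\mathbb E\,\Psi(y_1\cdots y_t,y_{t+1})^2\le C$ for all $t$.*

*Proof.* The posteriors in the first claim are convex combinations of normalized nonzero rows of $M_{w_1}$, respectively $M_w$, with indices in $R$. By scrambling, these rows are positive on $S_1$, respectively $S_*$.

In the coordinates $\xi=\log b$, taken modulo constants, a return word acts by $\xi\mapsto\log(e^\xi M_y)$. The Jacobian is a stochastic matrix whose row $s'$ has entries
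$$\frac{b(s)M_y(s,s')}{(bM_y)(s')}\ge\eta\,\frac{b(s)\delta_s[y]}{b[y]}.$$
All rows share mass $\eta$, which gives the contraction. This argument applies at every point of $\Theta$, with its own $\eta$. Banach's theorem and the analytic implicit function theorem give the claims about $b^z$.

For the third claim, differentiate $\xi_t=\log(b^z\cdot y_1\cdots y_t)$ along a unit direction in $z$. Each coordinate of $\xi_{t+1}$ is the logarithm of a sum over hidden paths. Its first derivative is an average of the logarithmic derivatives of the paths. Its second derivative is the corresponding average plus a variance. Hence
$$\operatorname{sp}\xi'_{t+1}\le\lambda\operatorname{sp}\xi'_t+C|y_{t+1}|,\qquad \operatorname{sp}\xi''_{t+1}\le\lambda\operatorname{sp}\xi''_t+C\big(\operatorname{sp}\xi'_t+|y_{t+1}|\big)^2.$$
Put $\sigma:=|y|+\sum_{i<t}\lambda^{i/2}|y_{t-i}|$. Then the first and second derivatives of $\log p_z(y\mid x,\omega)$ are bounded by $C\sigma$ and $C\sigma^2$. We may therefore take $\Psi:=C\sigma^2e^{C\varepsilon\sigma}$, with $C$ independent of $\varepsilon$. By (4) and Jensen's inequality, $\mathbb Ee^{c\sigma}\le C$. This gives the moment bound for small $\varepsilon$. $\square$

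**Lemma 4.** *The number $g(z)$ exists and is unique, and $|W^z_n|\le C$. Moreover, $g$ is Lipschitz continuous and $g(\theta)=\rho^*$.*

*Proof.* Define $W_n$ with an arbitrary $\beta\in[0,1]$ in place of $g(z)$. It is convex, and $|W_n-W_{n-1}|\le C$ by (4). After one option the belief is at least $\eta$, so $\max W_n\le C+\max_{b\ge\eta}W_n(b)$. By (2), $\max W_n-\min W_n\le C$.

Since $\max W_n$ is subadditive and $\min W_n$ is superadditive, $|W_n-nF(\beta)|\le C$ for some number $F(\beta)$. The function $F$ is continuous and strictly decreasing, with $F(0)\ge0\ge F(1)$. Its zero is $g(z)$. Theorem 1 gives $g(\theta)\ge\rho^*$, and (1) gives $g(\theta)\le\rho^*$.

For fixed $n$ and $x=y_1\cdots y_t$, put $h_z(x):=W^z_{n-t}(b^z\cdot x)$. Define the *gap*
$$\Delta_z(x,\omega):=h_z(x)-\sum_yp_z(y\mid x,\omega)\big(r(y)-g(z)|y|+h_z(xy)\big)\ \ge\ 0 .$$
Execute options from $\mathcal O$ in $M^z$ from $b^z$, up to a stopping time that is at most $n$. Summing over these options and telescoping gives
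$$\mathbb E\sum_j\big(g(z)|y_j|-r(y_j)\big)=\mathbb E\sum_j\Delta_z+O(1). \tag{5}$$
If instead we execute $\pi(z',n)$ in $M^{z'}$ from $b^{z'}$, then by Lemma 3 equation (5) holds with an additional error $O(n|z-z'|)$. Its left side is now $(g(z)-g(z'))\,\mathbb E\sum_j|y_j|+O(1)$. Letting $n\to\infty$ gives $g(z')-g(z)\le C|z-z'|$. $\square$

### 3.3 Accuracy of the Estimates

Consider all matrices whose columns are finitely many of the vectors $\phi_z(u)$, or finitely many of the gradients $\nabla P_z(u)$, for any choice of $(R,w)$ and $y_0$. Their minors are countably many analytic functions on $\Theta$. We call a parameter *generic* if the only minors vanishing there are those that vanish identically. Almost every parameter is generic, and we assume from now on that $\theta$ is.

The next lemma explains the definition of $Y$: what is invisible along $w_2$ stays invisible.

**Lemma 5.** *If a row vector $\zeta$ satisfies $\zeta\phi_\theta(u)=0$ for all prefixes $u$ of $w_2$, then $\zeta\phi_\theta(w_2u)=0$ for all admissible $u$.*

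*Proof.* By the product rule, for each word $x$ there is a matrix $\tilde M_x$ with $\phi_\theta(xu)=\tilde M_x\phi_\theta(u)$ for all $u$. Let $y\in Y$. By genericity, the vectors $\phi_\theta$ of the prefixes of $w_2y$ span the same space as those of the prefixes of $w_2$. So $\zeta$ annihilates all of them.

Write $w_2y=xw_2$. Then $\zeta\tilde M_x$ again satisfies the hypothesis. The claim follows by induction on the number of return words in $u$. $\square$

Let $k$ be the dimension of the span of the gradients $\nabla P_\theta(u)$ of admissible words. Choose admissible $u_1,\dots,u_k$ whose gradients form a basis, and put $\Phi(z):=(P_z(u_1),\dots,P_z(u_k))$.

**Lemma 6.** *Let $E$ be a $k$-dimensional coordinate subspace on which the derivative of $\Phi$ at $\theta$ is invertible. If $\theta_0$ is close enough to $\theta$, then $L_1$ contains a point $\vartheta$ with $P_\vartheta(u)=P_\theta(u)$ for all admissible $u$.*

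*Proof.* Together with the projection onto $E^\perp$, the map $\Phi$ takes a neighbourhood of $\theta$ diffeomorphically onto a cube. By genericity, the gradients of any $k+1$ admissible words are linearly dependent everywhere. So in this neighbourhood each $P_z(u)$ is a function of $\Phi(z)$.

Let $\vartheta$ be the point with $\Phi(\vartheta)=\Phi(\theta)$ and the same projection as $\theta_0$. It lies in $\theta_0+E$ and tends to $\theta$ as $\theta_0$ does. $\square$

We call $\vartheta$ the *twin* of $\theta$. Clearly $p_\vartheta=p_\theta$ and $g(\vartheta)=\rho^*$.

We will use a standard tool for likelihoods (cf. [21]). Let $q_t$ be the true conditional law of the observation $o_t$, let $q'_t$ be another prediction, and put $H_t^2:=\frac12\sum_o\big(\sqrt{q_t(o)}-\sqrt{q'_t(o)}\big)^2$. Then
$$\prod_{t<n}e^{H_t^2}\sqrt{q'_t(o_t)/q_t(o_t)}\quad\text{is a nonnegative supermartingale starting at }1. \tag{6}$$
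Suppose that $w_2$ is observed, and that at its beginning the two predictors assign probabilities $Q(u)$ and $Q'(u)$ to its prefixes $u$. Comparing the products factor by factor gives
$$\max_u|Q(u)-Q'(u)|^2\le C\sum_tH_t^2, \tag{7}$$
where the sum runs over these $|w_2|$ steps.

**Lemma 7.** *Execute any $n$ options from $\mathcal O$, chosen adaptively, in $M^\vartheta$ from $b^\vartheta$. With probability at least $1-1/N$, either the resulting word is longer than $N$, or the estimate of step 3 satisfies $|\hat\theta-\vartheta|^2\le C\ell/n$. Here $C$ does not depend on $K'$ or $\theta_0$.*

*Proof.* Let $G_z$ be the space of the vectors $(\zeta_0M^z_u\mathbf 1)_u$, where $u$ ranges over the prefixes of $w_2$ and $\zeta_0$ is supported on $S_1$. Let $b\ge\eta$ be a belief on $S_1$ and $v\in E$ a unit vector. We claim that $(b\,\partial_vM^\theta_u\mathbf 1)_u\notin G_\theta$.

Otherwise some vector $\zeta=(\zeta_0,v_1b,\dots,v_db)$, with $\zeta_0$ supported on $S_1$, satisfies the hypothesis of Lemma 5. Consider the initial vector $b+\epsilon\zeta_0$ in $M^{\theta+\epsilon v}$. By Lemma 5, the probabilities of all words $w_2y_0^iu$ with $u$ admissible have derivative $0$ at $\epsilon=0$. So does the conditional probability of $u$ after $w_2y_0^i$.

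As $i\to\infty$, the belief after $w_2y_0^i$ converges to $b^\theta$. Its derivative converges to $\partial_vb^\theta$, because in logarithmic coordinates it obeys an affine recursion with contraction factor $\lambda$ and convergent coefficients. Hence $\partial_vP_\theta(u)=0$ for all admissible $u$, which contradicts the choice of $E$.

By genericity, $G_z$ has constant dimension near $\theta$ and so depends continuously on $z$. By compactness, for small $\varepsilon$ the vector $(b\,\partial_vM^\vartheta_u\mathbf 1)_u$ has distance at least $c$ from $G_\vartheta$, for all such $b$ and $v$.

Now take $z\in L_1$. Let $b$ and $b'$ be the beliefs under $z$ and $\vartheta$ at the beginning of the final $w_2$ of a return word. Then
$$bM^z_u\mathbf 1-b'M_u^\vartheta\mathbf 1=(b-b')M^\vartheta_u\mathbf 1+b\,\partial_{z-\vartheta}M^\vartheta_u\mathbf 1+O(|z-\vartheta|^2).$$
For small $\varepsilon$, this vector has norm at least $c|z-\vartheta|$. By (7), the $n$ return words contribute $\sum_tH_t^2\ge cn|z-\vartheta|^2$.

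Let $x$ be the observed word. By (6) and a union bound, with probability at least $1-1/N$ all points $z$ of the net satisfy
$$cn|z-\vartheta|^2\le\tfrac12\log\big(P_\vartheta(x)/P_z(x)\big)+C\ell .$$
If $|x|\le N$, the logarithm is at most $C$ at the net point nearest to $\vartheta$, and hence also at $\hat\theta$. $\square$

### 3.4 The Cost of an Imprecise Parameter

In [1], estimation errors are converted into losses by a perturbation bound for ergodic chains. No such bound is available here, because a policy may keep information in its own actions indefinitely. We use only the boundedness of $h_z$, at all scales at once.

For $z\in L_3$ and $v\in E$ with $0<|v|\le\varepsilon$, let $J$ be the largest integer with $2^J|v|\le\varepsilon$. Writing $D^+$ for the positive part of $D$, we set
$$D(z,v):=\frac{g(z+v)+g(z-v)-2g(z)}{|v|^2},\qquad \Xi(z,v):=(J+1)^2+\sum_{i=0}^J\sqrt{D^+(z,2^iv)},$$
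and $\Gamma(z,v):=|v|^2\big(D^+(z,v)+\Xi(z,v)\big)$.

**Proposition 1.** *We have $-D(z,v)\le C\,\Xi(z,v)$. If $\pi(z,n)$ is executed in $M^{z+v}$ from $b^{z+v}$, then the expected sum of the gaps $\Delta_{z+v}$ is at most $C+Cn\Gamma(z,v)$.*

*Proof.* Let a real index $\tau$ refer to the parameter $z+\tau v/|v|$, and put $\tau_i:=2^i|v|$. The next return word has conditional law $q:=p_{\tau_0}$, and the policy has $\Delta_0=0$.

Write $\langle\cdot\rangle$ for the expected average over the $n$ options. For a function $f$ of the history $x$, put
$$f^+(y):=f(xy),\qquad \mathcal Df:=qf^+-f(x),\qquad \|f\|^2:=\langle\operatorname{Var}_qf^+\rangle .$$
Here $qf^+$ denotes the integral, and $\|\cdot\|$ is a seminorm. We have $\operatorname{Var}_qf^+=\mathcal D(f^2)+f(x)^2-(qf^+)^2$. So for $|f|\le C$, telescoping gives
$$|\langle\mathcal Df\rangle|\le C/n,\qquad \|f\|^2\le C\langle|\mathcal Df|\rangle+C/n. \tag{8}$$

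Let $f_\tau:=h_\tau-h_0$, for $\tau_0\le|\tau|\le\varepsilon$. The definition of the gaps yields
$$\mathcal Df_\tau=-\Delta_\tau+(g_\tau-g_0)\,p_\tau|y|-(p_\tau-p_0)\big(r(y)-g_0|y|+h_0^+\big)-(p_\tau-q)f_\tau^+ .$$
We apply Lemmas 3 and 4. In the second term we replace $p_\tau|y|$ by $\Lambda:=q|y|\in[1,C]$. We expand the third term to first order in $\tau$, and bound the last by the Cauchy–Schwarz inequality. This gives
$$\mathcal Df_\tau=-\Delta_\tau+(g_\tau-g_0)\Lambda-\tau\varphi+e_\tau,\qquad \langle|e_\tau|\rangle\le C\big(\tau^2+|\tau|\,\|f_\tau\|\big), \tag{9}$$
where $\varphi$ does not depend on $\tau$. Set
$$G_i:=\frac{\langle\Delta_{\tau_i}+\Delta_{-\tau_i}\rangle}{\tau_i^2},\qquad \alpha_i:=\frac{\|f_{\tau_i}\|+\|f_{-\tau_i}\|}{\tau_i},\qquad \alpha:=\max_{i\le J}\alpha_i,\qquad D_i:=D(z,2^iv).$$
Adding (9) for $\tau_i$ and $-\tau_i$ cancels $\varphi$. By (8),
$$0\le G_i\le\langle\Lambda\rangle D_i+C\Big(1+\alpha+\frac1{n\tau_i^2}\Big). \tag{10}$$

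The term $\varphi$ also cancels in $f:=f_{2\tau}-2f_\tau$, where $\tau=\pm\tau_i$ and $i<J$. Here $\mathcal Df$ is a deterministic multiple of $\Lambda$ plus the remainder $2\Delta_\tau-\Delta_{2\tau}+e_{2\tau}-2e_\tau$. The multiple of $\Lambda$ has constant sign. So by the first part of (8), its mean absolute value exceeds that of the remainder by at most $C/n$. The second part of (8) now gives
$$\|f_{2\tau}-2f_\tau\|^2\le C\tau_i^2\Big(G_i+G_{i+1}+1+\alpha+\frac1{n\tau_i^2}\Big).$$
With (10) and the triangle inequality, we obtain
$$\alpha_i\le\alpha_{i+1}+C\Big(\sqrt{D_i^+}+\sqrt{D_{i+1}^+}+1+\sqrt\alpha+\frac1{\tau_i\sqrt n}\Big).$$

Since $\tau_J>\varepsilon/2$, we have $\alpha_J\le C$. Summing over $i$ and using $CJ\sqrt\alpha\le\alpha/2+C^2J^2/2$, we find $\alpha\le C\,\Xi+C/(\tau_0\sqrt n)$. Thus (10) for $i=0$ becomes
$$0\le G_0\le\langle\Lambda\rangle D(z,v)+C\,\Xi(z,v)+\frac C{n|v|^2}.$$
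Letting $n\to\infty$ gives the first claim. Multiplying by $n|v|^2$ gives the second. $\square$

For $k\ge1$, $j\ge1$ and $z\in L_1$, let
$$X_j(z):=\varepsilon_j^{-2-k}\int_{v\in E,\ |v|\le2\varepsilon_j}\Gamma(z-v,v)\,dv .$$
For $k=0$ we set $X_j:=0$.

**Proposition 2.** *For almost every $z\in L_1$,*
$$\sum_{j\ge1}X_j(z)/j^4<\infty. \tag{11}$$

*Proof.* Let $\chi$ be a smooth function on $\theta_0+E$ with values in $[0,1]$, equal to $1$ on $L_2$ and supported in $L_3$. Moving the second difference from $g$ to $\chi$ shows that $|\int\chi(z)D(z,v)\,dz|\le C$.

Fix $v$ and let $I:=\max_{i\le J}\int\chi(z)D^+(z,2^iv)\,dz$. Proposition 1 bounds the negative part of each $D(z,2^iv)$. By the Cauchy–Schwarz inequality,
$$I\le C(J+1)^2+C(J+1)\sqrt I .$$
Hence $I\le C(J+1)^2$, and $\int_{L_2}\Gamma(z,v)\,dz\le C|v|^2(J+1)^2$. It follows that $\int_{L_1}X_j\le Cj^2$. So the series in (11) is integrable. $\square$

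### 3.5 Bounding the Regret

We first bound the regret of the rounds when they start in $S_*$. We then account for the entry, which can never make sure that they do.

#### 3.5.1 Regret in the Rounds

**Lemma 8.** *Suppose that the twin $\vartheta$ satisfies (11). If the rounds are started in $M^\theta$ from a state in $S_*$, then $|\mathrm{Reg}_T|\le C\ell^5$ for all $T\le N$.*

*Proof.* At most $\ell+2$ rounds begin before time $N$, and each begins in some state $s\in S_*$. Condition on this state and on the past.

Since $\delta_s\le b^\theta/\eta$ and $P_\theta=P_\vartheta$ on admissible words, every nonnegative function of the round has expectation at most $1/\eta$ times its expectation in $M^\vartheta$ from $b^\vartheta$. By Lemma 3, after $t$ options of the round the true law of the next return word is $(1+O(\lambda^t))\,p_\vartheta$. So (5), with $z=\vartheta$, holds for the true process as well.

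We apply (5) to the options begun before time $T$. The last of them overshoots $T$ by at most $\max_{j\le N}|y_j|$, whose expectation is $O(\ell)$ by (4). Hence $\mathrm{Reg}_T$ equals the expected sum of the gaps $\Delta_\vartheta$, up to $O(\ell)$. In particular, $\mathrm{Reg}_T\ge-C\ell$.

Each gap is at most $C$, so round $0$ contributes $O(\ell)$. Let $j\ge1$. For large $K'$, Lemma 7 shows that round $j$ begins before time $N$ with $|\hat\theta_j-\vartheta|>\varepsilon_j$ with probability at most $1/(\eta N)$. As then $n_j\le4n_{j-1}\le4N$, this case contributes $O(1)$.

Otherwise $z_j$ lies within $2\varepsilon_j$ of $\vartheta$ and has density at most $C\varepsilon_j^{-k}$. By Proposition 1 the round contributes at most
$$C+Cn_j\varepsilon_j^2X_j(\vartheta)\le C+C\ell X_j(\vartheta).$$
If $k=0$, then $z_j=\vartheta$ and the gaps vanish. By (11), $\sum_{j\le\ell+1}X_j(\vartheta)\le C\ell^4$, which completes the proof. $\square$

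#### 3.5.2 Regret due to the Entry

In this paragraph all quantities refer to $M^\theta$. Let
$$U:=\{\zeta\in\mathbb R^S:\zeta[u]=0\text{ for all admissible }u\},\qquad U^+:=U+\mathbb R^{S_*},$$
and let $\|\zeta\|_*$ be the $\ell_1$-distance from $\zeta$ to $U^+$. Since $U^+M_y\subseteq U^+$ for $y\in Y$, choosing a representative of smallest norm gives
$$\sum_{y\in Y}\omega_0(y)\|\zeta M_y\|_*\le\|\zeta\|_*. \tag{12}$$

**Lemma 9.** *For large $N$ and any initial distribution, the entry takes $O(\ell^2)$ steps in expectation, and the true posterior $b'$ at its end satisfies $\mathbb E\|b'\|_*\le C/N$.*

*Proof.* Take $\theta_0$ so close to $\theta$ that, for words $x$ of length at most $K'\ell$, the ratios $\delta_s[x]/\bar b[x]$ at the two parameters differ by a factor of at most $e^{\kappa\ell}$.

Consider a test that starts in $S_*$. Its word is admissible. By (4) it is too long with probability at most $e^{-\ell}$, provided that $K'$ is large. If the final comparison fails, then $\delta_s[x]>e^{\kappa\ell}\bar b[x]$ for some $s$, and this has probability at most $|S|^2e^{-\kappa\ell}$.

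Step 1 ends in $S_*$ with probability at least $c$, from any state. So for large $N$ each trial succeeds with probability at least $c/2$, and the expected number of trials is bounded. This proves the first claim.

Now start a test from an arbitrary state $s$. We compare the true posterior with the one obtained from $\bar b$. Let them be $b'$ and $b$ at the beginning of the final $w_2$ of a return word. Let $\delta$ be the largest value of $|(b'-b)[u]|$ over the prefixes $u$ of $w_2$.

By linear algebra, $b'-b$ is within $C\delta$ of a vector $\zeta_0$ that vanishes on all these prefixes. Lemma 5, applied to $(\zeta_0,0,\dots,0)$, gives $\zeta_0M_{w_2}\in U$. Moreover, $bM_{w_2}\in\mathbb R^{S_*}$, and $b[w_2]\ge c$ because $b\ge\eta$ on $S_1$. Therefore
$$\|b'\cdot w_2\|_*\le C\delta .$$
Indeed, for $\delta\le c/2$ we have $b'[w_2]\ge c/2$, and for larger $\delta$ the bound is trivial.

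Suppose that the test is passed and that the true posterior has seminorm above $1/4$ after each of its $\ell$ return words. Then (7) gives $\sum_tH_t^2\ge c'\ell$, while $\bar b[x]/\delta_s[x]\ge e^{-3\kappa\ell}$. For $\kappa\le c'/3$, (6) bounds the probability of this event by $e^{-c'\ell/2}$, which is at most $1/4$ for large $N$.

If instead the seminorm is at most $1/4$ after some return word, then by (12) its conditional expectation at the end of the test, counted as $0$ on failure, is at most $1/4$ too. Writing $\pi$ for the policy of the test, we obtain $\sum_{x\text{ passed}}\pi(x)\|\delta_sM_x\|_*\le1/2$ for every $s$. As in (12), this implies
$$\sum_{x\text{ passed}}\pi(x)\|\zeta M_x\|_*\le\tfrac12\|\zeta\|_*\qquad\text{for all }\zeta .$$
So each trial contributes at most $2^{-\ell}\le1/N$ to $\mathbb E\|b'\|_*$. $\square$

#### 3.5.3 Combining the Bounds

**Theorem 2.** *For almost every parameter $\theta$ of a regular family, there are a blueprint and a constant $C$ such that RENEW has*
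$$\mathrm{Reg}_T\le C\log^5N$$
*in $M^\theta$, for all horizons $N\ge2$, all $T\le N$ and all initial distributions.*

*Proof.* We first show that the twin satisfies (11) for almost every generic $\theta$. There is nothing to prove if $k=0$. Otherwise, fix one of the countably many combinations of a blueprint and a map $\Phi$ that arise in our construction. By Proposition 2, the points of $L_1$ that violate (11) form a null set $\mathcal N$. Hence $\Phi(\mathcal N)$ is null in $\mathbb R^k$. Since $\Phi$ is a submersion at generic points, the generic $\theta$ with $\Phi(\theta)\in\Phi(\mathcal N)$ form a null set. As $\Phi(\vartheta)=\Phi(\theta)$, the claim follows.

Small $N$ are absorbed by the constant. By Lemma 9, the entry costs $O(\ell^2)$. Write the posterior at its end as $b'=\zeta+\zeta'+\zeta''$, where
$$\zeta\in\mathbb R^{S_*},\qquad \zeta'\in U,\qquad \|\zeta''\|_1=\|b'\|_*,\qquad \|\zeta\|_1\le C .$$
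The bound on $\zeta$ is obtained by fixing a linear splitting of $U^+$.

On admissible words we have $b'[u]=\zeta[u]+\zeta''[u]$. From states in $S_*$ the rounds produce only admissible words, and $\zeta\mathbf 1=1-\zeta''\mathbf 1$. So from $b'$ they produce an inadmissible word with probability at most $2\|b'\|_*$. By linearity and the two-sided bound of Lemma 8, their regret from $b'$ is at most
$$C\|\zeta\|_1\ell^5+3N\|b'\|_* .$$
By Lemma 9, the expectation of this is $O(\ell^5)$. $\square$

## 4 Multichain POMDPs and Exceptional Parameters

The learner does not know a suitable blueprint. In general it does not even know which closed class it will end up in. Both can be inferred from a small amount of random play.

Under uniformly random actions, the hidden state of a communicating POMDP is an irreducible Markov chain. An *equilibrium* is its stationary distribution conditioned on one of its cyclic classes. The *signature* of a POMDP with equilibrium $b$ is the function $u\mapsto b[u]$. It determines the expected rewards of all policies started from $b$.

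**Theorem 3.** *Fix $A$, $O$, $r$ and countably many analytic families of POMDPs with arbitrary finite state sets. There is one policy such that for each family and almost every parameter $\theta$ in it,*
$$\mathrm{Reg}_T\le C(\theta)\log^5T$$
*for all $T\ge2$ and all initial distributions.*

*Proof.* Up to a null set, each parameter domain is covered by countably many balls on which the set of nonzero entries is constant. Restricting such a ball to one closed class gives a regular family.

For a regular family, a blueprint and an integer $C$, the parameters for which the bound of Theorem 2 holds form a Borel set. Up to a null set, it is a countable union of compact sets. We thus obtain compact sets $\mathcal K_1,\mathcal K_2,\dots$ of communicating POMDPs, each POMDP listed with all its equilibria, and blueprints for them with two properties:

- The $i$-th blueprint satisfies the bound of Theorem 2 throughout $\mathcal K_i$.
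- For almost every $\theta$, the restriction of $M^\theta$ to each closed class lies in some $\mathcal K_i$.

Signatures are continuous on each $\mathcal K_i$.

*The policy.* In phase $m=1,2,\dots$, let $N_m:=2^{2^m}$, and let $f$ be the largest factorial not exceeding $m$.

1. Play uniformly random actions for $4^m+1$ segments of length $f4^m$. Record the first $f$ letters of each segment except the first.
2. Call a POMDP with equilibrium $b$ *plausible* if, for all words $u$ with $|u|\le f$, the fraction of records beginning with $u$ is within $1/m$ of $|A|^{-|u|}b[u]$.
3. Choose the smallest $i\le m$ such that $\mathcal K_i$ has a plausible member, or $i=1$ if there is none. Run RENEW with the $i$-th blueprint and horizon $N_m$ for $N_m$ steps.

*The selected index.* Let $m$ be large, so that the periods of all closed classes divide $f$. Except with probability $Ce^{-c4^m}$, the hidden state is in a closed class $B$ by the middle of the first segment. Condition on $B$ and on the cyclic class at this time, and let $b$ be the corresponding equilibrium.

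Given all earlier records, the state at the start of each later segment has a law within $Ce^{-c4^m}$ of $b$. The same holds at the start of step 3. By Azuma's inequality and a union bound, the restriction to $B$ with equilibrium $b$ is plausible except with probability at most $1/N_m$.

Let $i_*$ be the smallest index such that $\mathcal K_{i_*}$ has a member $M'$ with the same signature as this restriction. If $i<i_*$, then by compactness, for large $m$, every member of $\mathcal K_i$ differs from the restriction by more than $2/m$ in one of the quantities of step 2. So $i_*$ is chosen.

*The regret.* Theorem 2 holds for the restriction to $B$, so some policy earns $N\rho(B)-o(N)$ in $N$ steps from $b$. It earns the same in $M'$. Hence the optimal average reward of $M'$ is at least $\rho(B)\ge\rho^*$.

In its first $T'\le N_m$ steps, RENEW with blueprint $i_*$ therefore earns at least $T'\rho^*-C\log^5N_m$ in $M'$, and so also from $b$. The exceptional events cost $O(1)$, and step 1 takes $O(m16^m)$ steps. Thus every initial part of phase $m$ has regret $O(32^m)$. If phase $m\ge2$ begins before time $T$, then $N_{m-1}<T$ and $2^m<2\log_2T$. Summing over the phases proves the theorem. $\square$

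**Corollary 1.** *There is one policy, depending only on $A$, $O$ and $r$, with $\mathrm{Reg}_T=O(\log^5T)$ in*

1. *almost every POMDP with any given state set and any given set of nonzero entries,*
2. *almost every POMDP composed of a transition kernel and an observation kernel with any given supports, and*
3. *every POMDP with rational entries.*

*Proof.* These POMDPs form countably many analytic families, with $d=0$ in the third case. $\square$

In contrast to the fully observed case of [1], some parameters are really exceptional.

**Theorem 4.** *For each $\beta\in(0,1/2)$ there is a one-parameter analytic family of communicating two-state POMDPs in which every policy has $\sup_T\mathrm{Reg}_T/T^\beta=\infty$ for uncountably many parameters.*

*Proof.* Fix $\lambda>0$ with $\lambda^{1-2\beta}<1/4$. Let $S=\{0,1\}$ with a uniform initial state, and let $\theta\in(-\frac14,\frac54)$. There are two actions. Each step is of one of two observed types, chosen by a fair coin.

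- In a *signal step* the reward is $0$ and a fair bit $\xi$ is shown. The state is kept with probability $\lambda$ and is set to $\xi$ otherwise.
- In a *payoff step* the reward is Bernoulli, with mean $(1+2s)/4$ for the first action and $(1+2\theta)/4$ for the second. The state is then redrawn uniformly.

The posterior probability $p$ of state $1$ is $1/2$ after a payoff step, and a signal changes it to $f_\xi(p):=\lambda p+(1-\lambda)\xi$. It does not depend on the actions. So up to $O(1)$, the regret is the expected sum of $|p-\theta|/4$ over the steps in which the worse action is chosen.

Let $\mathcal C$ be the Cantor set generated by $f_0$ and $f_1$. Consider an interval of its $n$-th construction level. The endpoints $\theta,\theta'\in\mathcal C$ have distance $\lambda^n$, and at each time $t>n$ the posterior equals the midpoint with probability at least $4^{-n}/2$.

Let $T:=\lceil\lambda^{-2n}\rceil$. Given the step types and the bits, the laws of the first $T$ steps under $\theta$ and $\theta'$ have bounded Kullback–Leibler divergence. At the midpoint the two parameters call for different actions, so the two error probabilities sum to at least $c$. For large $n$ we get
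$$\mathrm{Reg}_T(\theta)+\mathrm{Reg}_T(\theta')\ge c\,(4\lambda)^{-n},$$
which grows faster than $T^\beta$.

Hence for each $i$, the closed set of all $\theta\in\mathcal C$ with $\mathrm{Reg}_T\le iT^\beta$ for all $T$ is nowhere dense in $\mathcal C$. By Baire's theorem, uncountably many points of $\mathcal C$ lie in none of these sets. $\square$

## 5 Conclusion and Outlook

At almost every parameter of an analytic family, polylogarithmic regret with respect to $\rho^*$ needs neither observed states nor any assumption on the transition graph, as long as the rewards are observed.

Several quantitative questions remain open. The exponent $5$ is hardly optimal. Families with one state include Bernoulli bandits, so by the argument of Lai and Robbins [22] it cannot be lower than $1$. Our use of compactness gives no control of $C(\theta)$. Some price is unavoidable here, since already in weakly communicating MDPs logarithmic regret conflicts with a polynomially bounded initial phase [23]. Finally, it would be interesting to know for which classes of POMDPs a blueprint can be found and executed efficiently.
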